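\documentclass[a4paper,11pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=2.4cm]{geometry}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\aA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\fF}{\mathcal{F}}
\newcommand{\oO}{\mathcal{O}}
\newcommand{\m}{\mathbf{m}}
\newcommand{\e}{\varepsilon}
\newcommand{\ind}{\mathbf{1}}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}
\newtheorem{exm}{Example}
\newtheorem{defn}{Definition}

\begin{document}
\title[The worst martingale for the deviation frequency]{On the worst martingale in the tradeoff between error tolerance and deviation frequency in the strong law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask which martingale violates a given error tolerance in the strong law of large numbers most often, and which one does so latest. For concave boundaries and continuous martingales of volatility at most one, we show that Brownian motion maximizes every nondecreasing convex moment of the total error time and of the last error time, although neither is a convex functional of the path. The same Brownian bounds hold for discrete martingales with differences bounded by one, once the tolerance is raised by $15n^{-2/3}$. For this class we then determine the optimal tradeoff in three regimes: the sharp constants as a fixed tolerance tends to zero, integral tests for the moments of order $p\geq1$ for smooth tolerances of order $\sqrt{\ln n/n}$, and the exact Weibull exponents for the tolerances $n^{-\alpha}$, $0<\alpha<\frac12$. In the last two regimes the number of errors is strictly more integrable than the last error index.
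\end{abstract}
\maketitle

\section{\textbf{Introduction}}

\noindent Let $X$ be a martingale with $X_0=0$ and $|X_n-X_{n-1}|\leq1$, so that $X_n/n\to0$ almost surely. Given an \textit{error tolerance} $\epsilon=(\e_n)_{n\in\NN}$, Estrada, H\"ogele and Steinicke \cite{EHS}, building on \cite{EH}, measure this convergence by the \textit{deviation frequency} and the \textit{modulus of convergence}
\[
\oO_\epsilon=\#\{n:|X_n|/n>\e_n\},\qquad \m_\epsilon=\sup\{n:|X_n|/n>\e_n\}.
\]
For nondecreasing positive weights $(a_n)$ and $S_a(N)=a_1+\dots+a_N$, their quantitative Borel-Cantelli lemma and the Azuma-Hoeffding inequality give
\begin{equation}\label{e:EHS}
\EE[S_a(\oO_\epsilon)]\leq\EE[S_a(\m_\epsilon)]\leq2\sum_{n=1}^\infty a_n\sum_{k=n}^\infty e^{-k\e_k^2/2}.
\end{equation}
The right-hand side is the same for all martingales and for both statistics. This raises two questions.
\begin{enumerate}
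\item[(a)] Is there a single worst martingale for all the moments $S_a$ at once?
\item[(b)] Do $\oO_\epsilon$ and $\m_\epsilon$ really obey the same tradeoff?
\end{enumerate}

There is a good reason to expect a negative answer to (a). A martingale can stop once it is in error, and it then remains in error until the boundary $n\e_n$ catches up. For a single large $n$, stopping roughly doubles the probability of a rare error, compared with the simple random walk. The best moment to stop depends on $n$.

We show that in continuous time these gains can never be combined, provided the boundary $f\geq0$ is concave. Let $\oO_f(M)$ be the total time, and $\m_f(M)$ the last time, at which $|M_t|>f(t)$. Theorem~\ref{thm:main} states that for every continuous martingale with $M_0=0$ and $d\langle M\rangle_t\leq dt$, and every nondecreasing convex $S$,
\begin{equation}\label{e:main}
\EE[S(\oO_f(M))]\leq\EE[S(\oO_f(B))]\qquad\text{and}\qquad\EE[S(\m_f(M))]\leq\EE[S(\m_f(B))],
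\end{equation}
where $B$ is a standard Brownian motion. Convexity of $S$ is exactly the monotonicity of the weights in \eqref{e:EHS}. Neither it nor the concavity of $f$ can be dropped. Theorem~\ref{thm:discrete} gives the same upper bounds for the discrete martingale $X$, with no prefactor, whenever $\e_n\geq f(n)/n+15n^{-2/3}$. This correction is of smaller order than the tolerance of the law of the iterated logarithm.

The comparison reduces the worst case over all such $X$ to a Brownian computation. We draw three consequences, the last two of which answer (b) in the negative.
\begin{enumerate}
\item For a fixed tolerance $\e\to0$, the largest possible values of $\EE[\oO_\e]$ and $\EE[\m_\e]$ are asymptotically $\e^{-2}$ and $1.8319\ldots\,\e^{-2}$.
\item Let $p\geq1$ and $\e_n^2=(2p\ln n+b\ln\ln n)/n$ for large $n$. Then $\EE[\oO_\epsilon^p]$ is finite for all $X$ if and only if $b>3-2p$, while $\EE[\m_\epsilon^p]$ is finite for all $X$ if and only if $b>3$.
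\item For $\e_n=n^{-1/3}$, the introductory example of \cite{EHS},
\[
\sup_X\PP(\oO_\epsilon\geq k)=e^{-(7^{2/3}/6+o(1))k^{1/3}},\qquad \sup_X\PP(\m_\epsilon\geq k)=e^{-(1/2+o(1))k^{1/3}},
\]
where $7^{2/3}/6\approx0.61$. Theorem~\ref{thm:weibull} treats $n^{-\alpha}$ for all $0<\alpha<\frac12$.
\end{enumerate}

Gaussian comparison for convex functions of a martingale is classical. We refer to Hajek \cite{Haj} in continuous time, and to Pinelis \cite{Pin} for bounded differences and a smaller class of test functions. That a convex value function makes the largest volatility optimal is the principle behind \cite{EJS,Hob}, and we use it too. There, convexity is inherited from the payoff. Our payoffs are built from indicators, and convexity has to come from the shape of the boundary over an infinite horizon. For other non-convex criteria it typically pays to adapt the volatility to the position, see \cite{CR,GPZ}. We have not found \eqref{e:main} in the literature, even for linear $f$ and $S$.

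For sums of i.i.d.\ variables both statistics have a long history. Their moments were studied by Slivka and Severo \cite{SS} and by Lai and Lan \cite{LL}. The limit $\e\to0$ was treated by Heyde \cite{Hey}, Kao \cite{Kao}, and Hjort and Fenstad \cite{HF}, and the tail of the last crossing time by Strassen \cite{Str}. Thus the constants in item (1), and the thresholds for $\m_\epsilon$ in items (2) and (3), are known from the independent case. What item (1) adds is that no martingale does worse. The statements on $\oO_\epsilon$ in items (2) and (3) appear to be new even for the simple random walk. We treat only the strong law, and not the convergence $X_n\to X_\infty$ that is also studied in \cite{EHS}.

\section*{\textbf{Organization of the article}}
Section~\ref{s:comparison} proves \eqref{e:main} and discusses its hypotheses. Section~\ref{s:discrete} transfers it to bounded differences by a coupling with a deterministic error bound. Section~\ref{s:applications} contains the three optimal tradeoffs. The optimization behind the Weibull exponent is carried out in Appendix~\ref{s:opt}.

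\section*{\textbf{Preliminaries and notation}}
We write $\aA$ for the class of real martingales $(X_n)_{n\geq0}$ with $X_0=0$ and $|\Delta X_n|\leq1$, and $X^*\in\aA$ for the simple random walk. The class $\cC$ consists of the continuous real martingales $(M_t)_{t\geq0}$, in any filtration $(\fF_t)$, with $M_0=0$ and $\langle M\rangle_t-\langle M\rangle_s\leq t-s$ for $s\leq t$. With $\sup\emptyset=0$, we set
\begin{align*}
\oO_{\epsilon,n_0}(X)&=\#\{n\geq n_0:|X_n|>n\e_n\},&\m_{\epsilon,n_0}(X)&=\sup\{n\geq n_0:|X_n|>n\e_n\},\\
\oO_f(M)&=\int_0^\infty\ind\{|M_t|>f(t)\}\,dt,&\m_f(M)&=\sup\{t\geq0:|M_t|>f(t)\}.
\end{align*}
We omit $n_0$ if it equals $1$. A \textit{gauge} is a nondecreasing convex function $S:[0,\infty)\to[0,\infty)$ with $S(0)=0$, extended to $\infty$ by its limit. Every gauge has the form $S(y)=\int(y-z)^+\nu(dz)$ for a measure $\nu$ on $[0,\infty)$. We denote by $\varphi_r$ the density of $B_r$, and put $\bar\Phi(a)=\PP(B_1>a)$ and $P_hv(x)=\EE[v(x+B_h)]$.

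\section{\textbf{A comparison theorem for the deviation frequency and the modulus}}\label{s:comparison}

\begin{thm}[\textbf{Brownian motion is the worst martingale}]\label{thm:main}
Let $f:[0,\infty)\to[0,\infty)$ be continuous and concave. Then both inequalities in \eqref{e:main} hold for every $M\in\cC$ and every gauge $S$.
\end{thm}

\begin{rem}
The idea of the proof is as follows. A martingale which pauses for a time $h$ gains at most $h$ units of error time, and it then faces a boundary which has advanced by $h$. For concave $f$, this advance costs a Brownian motion that is currently in error at least $h$ units in the mean.
\end{rem}

A nonnegative concave function on $[0,\infty)$ is nondecreasing. The functions
\[
f_k(t)=k\int_0^{1/k}f(t+s)\,ds+\frac{1+t}{k}
\]
therefore decrease to $f$, and $\oO_{f_k}\uparrow\oO_f$ and $\m_{f_k}\uparrow\m_f$ pathwise. By monotone convergence we may assume, until the end of the proof, that
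\[
f\in C^1([0,\infty))\text{ is concave},\qquad f(0)>0,\qquad c:=\inf f'>0.
\]
In particular $f$ is Lipschitz. For $t\geq0$ and $x\in\RR$ define
\[
\oO_{t,x}=\int_0^\infty\ind\{|x+B_r|>f(t+r)\}\,dr,\qquad \m_{t,x}=\sup\{r\geq0:|x+B_r|>f(t+r)\}.
\]
Both are nonincreasing in $t$ and lower semicontinuous in $(t,x)$. Both are bounded by $\frac2c\big(|x|+\sup_r(|B_r|-cr/2)\big)$, so their means grow at most linearly in $x$.

\subsection{\textbf{A convexity criterion}}

\begin{defn}
A Borel function $v:\RR\to[0,\infty)$ of at most linear growth has \textbf{property (C)} if $P_hv-v\geq-h$ on $\RR$ for all small $h>0$, and
\[
\liminf_{h\downarrow0}\frac{P_hv(x)-v(x)}h\geq0\qquad\text{for every }x\in\RR.
\]
\end{defn}

\begin{lem}\label{lem:C}
If $v$ has property (C) and $M\in\cC$, then $\EE[v(M_{s+h})\,|\,\fF_s]\leq P_hv(M_s)$ for all $s\geq0$ and $h>0$.
\end{lem}

\begin{proof}
For $0\leq\chi\in C_c^\infty(\RR)$, the symmetry of $P_h$ and Fatou's lemma give
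\[
\frac12\int v\chi''=\lim_{h\downarrow0}\int\chi\,\frac{P_hv-v}h\geq0.
\]
Hence $v$ agrees almost everywhere with a convex function $\bar v$. Letting $h\downarrow0$ in $v\leq P_h\bar v+h$ shows that $v\leq\bar v$ everywhere. Let $\sigma_t^2=d\langle M\rangle_t/dt$ and $N=\int\sqrt{1-\sigma^2}\,dB'$ for an independent Brownian motion $B'$. By L\'evy's theorem $M+N$ is a Brownian motion, and the increments of $N$ are centered given $\fF_\infty$. Jensen's inequality yields $\EE[\bar v(M_{s+h})\,|\,\fF_s]\leq P_h\bar v(M_s)=P_hv(M_s)$.
\end{proof}

\subsection{\textbf{The value function of the deviation frequency}}

\begin{lem}[\textbf{The cost of a delay}]\label{lem:delay}
If $t\geq0$, $h>0$ and $|x|\geq f(t+h)$, then $\EE[\oO_{t,x}-\oO_{t+h,x}]\geq h$.
\end{lem}

\begin{proof}
By symmetry let $x>0$. Put $w(s,x)=\int_0^\infty f'(s+r)\,\varphi_r(f(s+r)-x)\,dr$. By Tonelli's theorem,
\[
\EE[\oO_{t,x}-\oO_{t+h,x}]\geq\int_0^\infty\PP\big(f(t+r)<x+B_r\leq f(t+h+r)\big)\,dr=\int_t^{t+h}w(s,x)\,ds.
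\]
It suffices to prove $w(s,x)\geq1$ for $x\geq f(s)$.

First let $x=f(s)$. Set $g(r)=f(s+r)-f(s)$ and $\zeta(r)=g(r)/\sqrt r$. Concavity gives $g(r)\geq rg'(r)$, and so $\zeta'(r)\leq g'(r)/(2\sqrt r)$. Since $\zeta(0+)=0$ and $\zeta(\infty)=\infty$,
\[
w(s,f(s))=\int_0^\infty\frac{g'(r)}{\sqrt r}\,\varphi_1(\zeta(r))\,dr\geq2\int_0^\infty\varphi_1(\zeta(r))\,\zeta'(r)\,dr=1.
\]

If $x>f(s)$, then $\sigma=\inf\{r:x+B_r=f(s+r)\}$ is a.s.\ finite. For each $r>0$ the strong Markov property gives
\[
\varphi_r(y-x)\geq\EE\big[\varphi_{r-\sigma}(y-f(s+\sigma));\ \sigma<r\big]
\]
for almost every $y$, and by Fatou's lemma for every $y$. We take $y=f(s+r)$, multiply by $f'(s+r)$ and integrate over $r$. This gives $w(s,x)\geq\EE[w(s+\sigma,f(s+\sigma))]\geq1$.
\end{proof}

\begin{lem}\label{lem:V}
Let $V(t,x,y)=\EE[(y+\oO_{t,x})^+]$. For $t>0$ and $y\in\RR$, the function $V(t,\cdot,y)$ has property (C).
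\end{lem}

\begin{proof}
For $y>0$ we have $V(t,x,y)=y+V(t,x,0)$, so let $y\leq0$. Fix $0<h<t$, put $z=h-y$, and define
\[
\tau=\inf\Big\{r:\int_0^r\ind\{|x+B_u|>f(t+u)\}\,du>z\Big\}.
\]
Then $\{\tau<\infty\}=\{y+\oO_{t,x}>h\}$, and $|x+B_\tau|\geq f(t+\tau)$ on this event. The difference $D=\oO_{t-h,x}-\oO_{t,x}$ is a time integral with nonnegative integrand. We keep only the part after $\tau$. The strong Markov property and Lemma~\ref{lem:delay} then give $\EE[D;\tau<\infty]\geq h\,\PP(\tau<\infty)$. Consequently
\begin{align*}
\EE[(\oO_{t-h,x}-z)^+]&\geq\EE[\oO_{t,x}+D-z;\ \tau<\infty]\geq\EE[y+\oO_{t,x};\ y+\oO_{t,x}>h]\\
&\geq V(t,x,y)-h\,\PP(0<y+\oO_{t,x}\leq h).
\end{align*}
The interval $[0,h]$ contributes at most $h$ to $\oO_{t-h,x}$. By the Markov property at time $h$, the left-hand side is therefore at most $P_hV(t,\cdot,y)(x)$. The last probability tends to $0$ as $h\downarrow0$, and the claim follows.
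\end{proof}

\subsection{\textbf{The value function of the modulus of convergence}}

\begin{lem}\label{lem:U}
Let $U(t,x)=\EE[\m_{t,x}]$. For $t>0$, the function $U(t,\cdot)$ has property (C).
\end{lem}

\begin{proof}
Let $W_s=sB_{1/s}$, which is again a Brownian motion. In the first two steps we start on the boundary, $x=f(t)$, and write $\m=\m_{t,x}$. Since $f$ is Lipschitz, $0<\m<\infty$ a.s.

\textit{Step 1: We show $\EE[B_\m^2/\m]\geq1$.} Let $g(r)=f(t+r)-f(t)$. From $|x+B_\m|=f(t+\m)$ we get $|B_\m|\geq g(\m)$. For $a>0$ let $r_a\in(0,\infty)$ be the largest solution of $g(r)=a\sqrt r$, so that $g(r)>a\sqrt r$ for $r>r_a$. Suppose that $B_r/r>g(r_a)/r_a$ for some $r>r_a$. As $g(r)/r$ is nonincreasing, we then have $B_r>g(r)$. Hence $\m>r_a$ and $|B_\m|>a\sqrt\m$. By the reflection principle,
\[
\PP(|B_\m|>a\sqrt\m)\geq\PP\Big(\sup_{s<1/r_a}W_s>a/\sqrt{r_a}\Big)=\PP(|B_1|>a).
\]
Integration against $2a\,da$ proves the claim.

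\textit{Step 2: We verify the $\liminf$ condition at $x=f(t)$.} The variable
\[
\tau=1/\m=\inf\{s>0:|W_s+xs|>sf(t+1/s)\}
\]
is a stopping time of $W$, and $W_\tau^2/\tau=B_\m^2/\m$. Replacing $x$ by $x+\xi$ amounts to adding the drift $\xi$ to $W$. With $1/\infty=0$, the Cameron-Martin formula on $\{\tau<\infty\}$ gives
\[
U(t,x+\xi)=\EE\big[\tau^{-1}e^{\xi W_\tau-\xi^2\tau/2}\big].
\]
Integrating against $\varphi_h(\xi)\,d\xi$, we obtain
\[
\frac{P_hU(t,\cdot)(x)-U(t,x)}h=\EE\bigg[\frac1{h\tau}\bigg(\frac1{\sqrt{1+h\tau}}\exp\Big(\frac{hW_\tau^2}{2(1+h\tau)}\Big)-1\bigg)\bigg].
\]
The integrand is at least $-\frac12$ and tends to $\frac12(W_\tau^2/\tau-1)$. By Fatou's lemma and Step~1, the $\liminf$ is nonnegative.

\textit{Step 3: General $x$.} For $0<h\leq t$ the Markov property gives
\begin{equation}\label{e:MarkovU}
U(t-h,x)=\EE[\m_{t-h,x}\wedge h]+P_hU(t,\cdot)(x).
\end{equation}
Since $U(t-h,x)\geq U(t,x)$, the bound $P_hU-U\geq-h$ follows. If $|x|=f(t)$, then $\m_{t-h,x}\geq\m_{t,x}>0$ a.s., and so \eqref{e:MarkovU}, Step~2 and symmetry yield
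\begin{equation}\label{e:boundary}
\liminf_{h\downarrow0}\frac{U(t-h,x)-U(t,x)}h\geq1\qquad\text{for all }t>0,\ |x|=f(t).
\end{equation}
For arbitrary $x$ let $\sigma=\inf\{r\geq0:|x+B_r|=f(t+r)\}$. On $\{\sigma<\infty\}$ both $\m_{t,x}$ and $\m_{t-h,x}$ exceed $\sigma$ a.s. By the strong Markov property,
\[
U(t-h,x)-U(t,x)\geq\EE\big[U(t+\sigma-h,x+B_\sigma)-U(t+\sigma,x+B_\sigma);\ \sigma<\infty\big].
\]
By Fatou's lemma and \eqref{e:boundary}, the right-hand side is at least $h\,\PP(\sigma<\infty)-o(h)$.

On $\{\sigma=\infty\}$ the continuous function $r\mapsto f(t+r)-|x+B_r|$ has no zero and tends to $+\infty$, so its infimum is positive. On this event $\m_{t-h,x}=0$ for all small $h$. Thus $\EE[\m_{t-h,x}\wedge h]\leq h\,\PP(\sigma<\infty)+o(h)$. Inserting both estimates in \eqref{e:MarkovU} completes the proof.
\end{proof}

\subsection{\textbf{The comparison and the role of its hypotheses}}

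\begin{proof}[\textbf{Proof of Theorem~\ref{thm:main}}]
It suffices to treat $S(y)=(y-z)^+$ with $z\geq0$.

We start with the deviation frequency. Fix $T>0$ and $N\in\NN$, and let $h=T/N$ and $t_j=jh$. Set
\[
k_j=\ind\{|M_{t_j}|>f(t_{j+1})+h^{1/3}\},\qquad Y_j=-z+h\sum_{i<j}k_i,\qquad\pi_h=\PP\Big(\max_{r\leq h}|B_r|>h^{1/3}\Big).
\]
By the Markov property, $V(t_j,x,y)=\EE[V(t_{j+1},x+B_h,y+\theta)]$, where $\theta\in[0,h]$ is the part of $\oO_{t_j,x}$ accumulated during $[0,h]$. If $|x|>f(t_{j+1})+h^{1/3}$, then $\theta=h$ outside an event of probability $\pi_h$. Now $V$ is nondecreasing and $1$-Lipschitz in $y$, and $Y_{j+1}$ is $\fF_{t_j}$-measurable with finitely many values. Lemmas~\ref{lem:C} and~\ref{lem:V} therefore give
\begin{align*}
V(t_j,M_{t_j},Y_j)&\geq P_hV(t_{j+1},\cdot,Y_{j+1})(M_{t_j})-h\pi_h\\
&\geq\EE[V(t_{j+1},M_{t_{j+1}},Y_{j+1})\,|\,\fF_{t_j}]-h\pi_h.
\end{align*}
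Summing over $j$ and using $V(t,x,y)\geq y^+$, we get $\EE[Y_N^+]\leq\EE[(\oO_f(B)-z)^+]+T\pi_h$. As $N\to\infty$ we have $\pi_h\to0$, and $k_{\lfloor t/h\rfloor}\to1$ whenever $|M_t|>f(t)$. Fatou's lemma, followed by $T\to\infty$, proves the first inequality.

We continue with the modulus. Let $\rho_h(t,x)=\PP(\m_{t,x}>h)$. By \eqref{e:MarkovU},
\[
U(t,x)\geq h\rho_h(t,x)+P_hU(t+h,\cdot)(x).
\]
Along the grid $t_j=z+jh$, Lemmas~\ref{lem:C} and~\ref{lem:U} yield
\[
h\sum_{j\geq0}\EE[\rho_h(t_j,M_{t_j})]\leq\EE[U(z,M_z)]\leq\EE[U(z,B_z)]=\EE[(\m_f(B)-z)^+].
\]
Let $h\downarrow0$. By Fatou's lemma and the lower semicontinuity of $\m_{t,x}$,
\begin{equation}\label{e:rho}
\int_z^\infty\EE[\rho_0(t,M_t)]\,dt\leq\EE[(\m_f(B)-z)^+].
\end{equation}
For fixed $t$, the Dambis-Dubins-Schwarz theorem gives $M_{t+r}-M_t=B'_{A_r}$, where $A_r\leq r$ and $B'$ is a Brownian motion independent of $\fF_t$. An error of $M$ at time $t+r$ implies $|M_t+B'_{A_r}|>f(t+A_r)$. Hence $\PP(\m_f(M)>t)\leq\EE[\rho_0(t,M_t)]$, and \eqref{e:rho} proves the second inequality.
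\end{proof}

\begin{prop}[\textbf{Convexity of the moment is necessary}]\label{prop:nec}
Let $S\in C^2([0,\infty))$, with $S''$ of polynomial growth, and suppose that $S$ is not convex. Then each inequality in \eqref{e:main} fails for some linear $f$ and some $M\in\cC$.
\end{prop}

\begin{proof}
Choose $0<\eta<t$ with $S''<0$ on $[2t-\eta,2t+\eta]$, and let $f(s)=\lambda s$. Let $y$ be the error time of $B$ up to time $t$, and let $d=B_t/\lambda-t$. The event $F=\{y>t-\eta,\ t<d<t+\eta\}$ has positive probability. Let $M$ have the increments of $B$, except that on $F$ it pauses during $[t,t+d]$.

We condition on $\fF_t$ and work on $F$. All estimates below are uniform on $F$ as $\lambda\to\infty$. The process $M$ meets $f$ at time $t+d$, and $B$ meets it at a time $t+T$. The inverse Gaussian variable $T$ has mean $d$ and variance $d/\lambda^2$, and $\EE|T-d|^k=O(\lambda^{-k})$ for every $k$. After the meeting, each process spends a time $\lambda^{-2}\zeta$ above $f$, where $\zeta$ is independent of the past and has a fixed law with all moments. It reaches $-f$ with probability at most $e^{-4\lambda^2t}$, and by the Cauchy-Schwarz inequality this event contributes $o(\lambda^{-2})$. By Taylor's formula, the conditional mean of $S(\oO_f(B))-S(\oO_f(M))$ is
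\[
\EE\big[S(y+T+\lambda^{-2}\zeta)-S(y+d+\lambda^{-2}\zeta)\big]+o(\lambda^{-2})=\frac{d\,S''(y+d)+o(1)}{2\lambda^2}.
\]
This is negative for large $\lambda$. For $\m_f$ the same computation applies, with $t$ in place of $y$ and with $\zeta$ a last passage time.
\end{proof}

\begin{rem}
Concavity of $f$ cannot be replaced by monotonicity. Take $f(t)=1+\lambda(t-1)^+$, and stop $B$ if it reaches $\pm2$ before time $1$. As $\lambda\to\infty$ only the errors in $[0,1]$ contribute, and stopping strictly increases the mean of both statistics.
\end{rem}

\section{\textbf{The comparison for martingales with bounded differences}}\label{s:discrete}

\begin{thm}[\textbf{The Brownian bound in the Azuma-Hoeffding setting}]\label{thm:discrete}
Let $f:[0,\infty)\to[0,\infty)$ be continuous and concave, let $n_0\in\NN$, and assume
\[
\e_n\geq\frac{f(n)}n+15n^{-2/3}\qquad\text{for all }n\geq n_0.
\]
Then for every $X\in\aA$ and every gauge $S$,
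\[
\EE[S(\oO_{\epsilon,n_0}(X))]\leq\EE[S(\oO_f(B))]\qquad\text{and}\qquad\EE[S(\m_{\epsilon,n_0}(X))]\leq\EE[S(\m_f(B))].
\]
\end{thm}

A gauge may grow arbitrarily fast, so we need a coupling of $X$ with an element of $\cC$ that has no exceptional event. We obtain it by smoothing $X$ with a compactly supported noise.

We use the superposition principle \cite[Theorem 2.6]{Fig}, \cite[Theorem 2.5]{Tre} in the following form. Let $a\geq0$ be a bounded Borel function on $(0,1)\times\RR$. Let $(\nu_t)_{t\in[0,1]}$ be a weakly continuous curve of probability measures with $\partial_t\nu=\frac12\partial_y^2(a\nu)$ in the sense of distributions. Then the martingale problem for $\frac12a\,\partial_y^2$ has a solution on $C([0,1])$ with marginals $\nu_t$. The coefficient $a$ below is Dupire's local variance \cite{Dup}.

For $\omega\in(0,1]$ put
\[
R=\frac\pi{2\omega},\qquad\kappa=\frac{\tan\omega}\omega,\qquad q(y)=\frac\omega2\cos(\omega y)\,\ind\{|y|\leq R\}.
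\]

\begin{lem}[\textbf{One smoothed step}]\label{lem:step}
Let $G$ have density $q$, and let $\Delta$ be independent of $G$, centered, and $[-1,1]$-valued. There is a continuous martingale $(Z_t)_{t\in[0,1]}$ with $d\langle Z\rangle_t\leq\kappa\,dt$ such that $Z_t$ has the law of $G+\sqrt t\,\Delta$ for every $t$.
\end{lem}

\begin{proof}
The density of $G+\sqrt t\,\Delta$ is $q_t(y)=\EE[q(y-\sqrt t\,\Delta)]$. Let
\[
w_t(y)=\EE\Big[\Delta\int_0^\Delta q(y-\sqrt t\,v)\,dv\Big]\geq0.
\]
Since $\Delta$ is centered, for every test function $\chi$ we have
\[
\frac d{dt}\EE[\chi(G+\sqrt t\,\Delta)]=\frac1{2\sqrt t}\EE\big[\Delta\big(\chi'(G+\sqrt t\,\Delta)-\chi'(G)\big)\big]=\frac12\int\chi''w_t.
\]
By the superposition principle with $a=w_t/q_t$, it suffices to show $w_t\leq\kappa q_t$.

For an interval $[y_1,y_2]$ of length at most $2$,
\begin{equation}\label{e:trig}
\int_{y_1}^{y_2}q\leq\big(q(y_1)+q(y_2)\big)\frac{\tan(\omega(y_2-y_1)/2)}\omega\leq\kappa\,\frac{y_2-y_1}2\,\big(q(y_1)+q(y_2)\big).
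\end{equation}
Indeed, the first inequality is a trigonometric identity for subintervals of $[-R,R]$, and the general case follows by intersecting with $[-R,R]$.

Both $w_t$ and $q_t$ are linear in the law of $\Delta$, which is a mixture of $\delta_0$ and of centered two-point laws. For $\delta_0$ we have $w_t=0$. If $\Delta$ takes the values $-u$ and $v$, with $0<u,v\leq1$, then \eqref{e:trig} and $u+v\leq2$ give
\[
w_t(y)=\frac{uv}{u+v}\int_{-u}^vq(y-\sqrt t\,r)\,dr\leq\kappa\,\frac{uv}{u+v}\big(q(y+\sqrt t\,u)+q(y-\sqrt t\,v)\big).
\]
Since $uv\leq\min(u,v)$, this is at most $\kappa q_t(y)$.
\end{proof}

\begin{prop}[\textbf{A coupling with deterministic error}]\label{prop:coupling}
For every $X\in\aA$ there is a probability space carrying a copy of $X$ and some $M\in\cC$ such that almost surely
\[
|M_t-X_n|\leq15n^{1/3}\qquad\text{for all }n\in\NN\text{ and }t\in[n-1,n].
\]
\end{prop}

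The copy of $X$ need not be a martingale in the filtration of $M$. The resampling in the proof is the usual construction for intertwined processes, as in \cite{DF}.

\begin{proof}
We divide time into the blocks $I_0=[0,1]$ and $I_j=[8^{j-1},8^j]$, $j\geq1$. On $I_j$ we use $\omega=2^{-j}$ and the corresponding $R$, $\kappa$ and $q$. Let $\mu_n$ be the conditional law of $\Delta X_n$ given $H_{n-1}=(X_1,\dots,X_{n-1})$. The pairs consisting of a law of $\Delta$ and a law of $Z$ as in Lemma~\ref{lem:step} form a weakly compact set. Hence the second can be chosen as a Borel function of the first.

At the left endpoint $N$ of a block we draw a fresh independent variable $G_N$ with density $q$. Suppose that $[n-1,n]$ lies in this block, that $H_{n-1}$ has been constructed with the correct law, and that $G_{n-1}$ has density $q$ and is independent of $H_{n-1}$. Given all previous draws, we make two more.
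\begin{enumerate}
\item We draw a path $Z^{(n)}$ from the law of $Z$ for $\Delta\sim\mu_n$, conditioned on $Z_0=G_{n-1}$.
\item We draw $(\Delta X_n,G_n)$ from $\mu_n\otimes q$, conditioned on $\Delta X_n+G_n=Z^{(n)}_1$.
\end{enumerate}
Given only $H_{n-1}$, the path $Z^{(n)}$ has the unconditioned law of $Z$. In particular $|Z^{(n)}|\leq R+1$, and $(\Delta X_n,G_n)$ has conditional law $\mu_n\otimes q$. The induction can therefore continue.

Set $M_0=0$ and $M_{n-1+t}=M_{n-1}+\kappa^{-1/2}(Z^{(n)}_t-Z^{(n)}_0)$ for $t\in[0,1]$. Conditioning on the starting point preserves the martingale property and the bound on the bracket. Hence $M\in\cC$ in the filtration which reveals $Z^{(n)}$ during $[n-1,n]$ and the second draw at time $n$.

Within the block $I_j$, a telescoping sum gives
\[
\sqrt\kappa\,(M_{n-1+t}-M_N)=X_{n-1}-X_N+Z_t^{(n)}-G_N.
\]
This differs from $X_n-X_N$ by at most $2R+2$, and by at most $2R=\pi2^j$ if $t=1$. Moreover $|X_n-X_N|\leq8^j$ and $0\leq1-\kappa^{-1/2}\leq1-\cos\omega\leq4^{-j}/2$. Thus each block $I_j$ contributes at most $(\pi+\frac12)2^j$ to the distance, with an extra $2$ in the current block. If $t\in[n-1,n]\subseteq I_J$, then $2^J\leq2n^{1/3}$, and
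\[
|M_t-X_n|\leq(\pi+\tfrac12)(2^{J+1}-1)+2\leq(4\pi+2)n^{1/3}\leq15n^{1/3}.\qedhere
\]
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:discrete}}]
In the coupling of Proposition~\ref{prop:coupling}, an error of $X$ at an index $n\geq n_0$ forces $|M_t|>f(n)\geq f(t)$ for all $t\in[n-1,n]$. Hence $\oO_{\epsilon,n_0}(X)\leq\oO_f(M)$ and $\m_{\epsilon,n_0}(X)\leq\m_f(M)$ a.s., and Theorem~\ref{thm:main} applies.
\end{proof}

The matching lower bounds will come from the simple random walk.

\begin{lem}\label{lem:KMT}
Let $\delta\in(0,1)$. One can couple $X^*$, $B$ and a random variable $N$ with $\PP(N>k)\leq Ce^{-ck^\delta}$, for some $c,C>0$, so that the following holds. If $F$ is nondecreasing, $n_1\in\NN$, and $F(n)\geq n\e_n+n^\delta$ for $n\geq n_1$, then
\[
\oO_F(B)\leq\oO_\epsilon(X^*)+N+n_1\qquad\text{and}\qquad\m_F(B)\leq\m_\epsilon(X^*)+N+n_1.
\]
\end{lem}

\begin{proof}
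By \cite{KMT} there is a coupling with $\PP(\max_{k\leq n}|X^*_k-B_k|>C\ln n+x)\leq Ce^{-cx}$ for all $n\in\NN$ and $x>0$. Let $N-1$ be the last $n\geq1$ with $\sup_{t\in[n,n+1]}|B_t-X^*_n|>n^\delta$. A union bound gives the tail of $N$. If $t\geq\max(N,n_1)$ and $|B_t|>F(t)$, then $X^*$ is in error at $\lfloor t\rfloor$.
\end{proof}

\section{\textbf{Applications}}\label{s:applications}

\subsection{\textbf{The optimal tradeoff for a small fixed tolerance}}

\begin{cor}[\textbf{Sharp constants}]\label{cor:fixed}
Let $\e_n=\e$ be constant, and let $\mathrm{id}(t)=t$. For every gauge $S$ of polynomial growth,
\[
\lim_{\e\downarrow0}\,\sup_{X\in\aA}\EE[S(\e^2\oO_\e(X))]=\EE[S(\oO_{\mathrm{id}}(B))],
\]
and the same holds for $\m$. In particular,
\[
\sup_{X\in\aA}\EE[\oO_\e]\sim\e^{-2},\qquad\sup_{X\in\aA}\EE[\m_\e]\sim K\e^{-2},\qquad K=\int_0^\infty\frac{x\,dx}{\cosh x}=1.8319\ldots
\]
\end{cor}

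\begin{proof}
By scaling, $\oO_{\lambda\,\mathrm{id}}(B)$ has the law of $\lambda^{-2}\oO_{\mathrm{id}}(B)$. Fix $\eta\in(0,1)$ and let $n_0=\lceil(15/(\eta\e))^{3/2}\rceil=o(\e^{-2})$. We apply Theorem~\ref{thm:discrete} with $f(t)=(1-\eta)\e t$ and the gauge $y\mapsto S(\e^2(n_0+y))-S(\e^2n_0)$. This gives
\[
\EE[S(\e^2\oO_\e(X))]\leq\EE\big[S\big(\e^2n_0+(1-\eta)^{-2}\oO_{\mathrm{id}}(B)\big)\big].
\]
Lemma~\ref{lem:KMT} with $\delta=\frac13$, $F(t)=(1+\eta)\e t$ and $n_1=n_0$ bounds $\e^2\oO_\e(X^*)$ from below by variables that converge in law to $(1+\eta)^{-2}\oO_{\mathrm{id}}(B)$. Let $\e\downarrow0$ and then $\eta\downarrow0$, using dominated convergence for the upper bound and Fatou's lemma for the lower bound. The proof for $\m$ is identical.

Finally, $\EE[\oO_{\mathrm{id}}(B)]=\int_0^\infty\PP(B_1^2>t)\,dt=1$. By time inversion, $\m_{\mathrm{id}}(B)$ has the law of $1/T$, where $T$ is the exit time of $B$ from $[-1,1]$. Since $\EE[e^{-\lambda T}]=1/\cosh\sqrt{2\lambda}$, integration over $\lambda$ gives $\EE[1/T]=K$.
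\end{proof}

\begin{rem}
The constant $1$ cannot be reached by summing worst-case bounds for the individual error probabilities. For each $n$, stop $X^*$ when $|X^*|$ first exceeds $n\e$. Donsker's theorem and Fatou's lemma then give
\[
\liminf_{\e\downarrow0}\ \e^2\sum_{n}\sup_{X\in\aA}\PP(|X_n|>n\e)\geq\EE\Big[\max_{t\leq1}B_t^2\Big]=K>1.
\]
\end{rem}

\subsection{\textbf{The optimal tradeoff for polynomial moments}}

\begin{thm}[\textbf{Two integral tests}]\label{thm:test}
Let $\e_n=\psi(n)/\sqrt n$ for large $n$, where $\psi(t)^2=H(\ln t)$, and where $H\in C^2$ satisfies $0<c\leq H'\leq C$ and $|H''|\leq C$ for large arguments. Let $p\geq1$.
\begin{enumerate}
\item[(a)] $\displaystyle\sup_{X\in\aA}\EE[\oO_\epsilon^p]<\infty$ if and only if $\displaystyle\int^\infty t^{p-1}\psi(t)^{1-2p}e^{-\psi(t)^2/2}\,dt<\infty$.
\item[(b)] $\displaystyle\sup_{X\in\aA}\EE[\m_\epsilon^p]<\infty$ if and only if $\displaystyle\int^\infty t^{p-1}\psi(t)\,e^{-\psi(t)^2/2}\,dt<\infty$.
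\end{enumerate}
If one of the integrals diverges, the corresponding moment is infinite for $X^*$.
\end{thm}

\begin{rem}
At $p=1$, test (a) is the Borel-Cantelli condition. The formal value $p=0$ turns both tests into the Kolmogorov-Erd\H{o}s test for upper functions. They differ by the factor $\psi^{-2p}$, because errors near time $t$ come in clusters of length $t/\psi(t)^2$. This is the scale known from Berman's theory of sojourns \cite{Ber}.
\end{rem}

\begin{proof}
We first prove both tests for $B$ and a boundary with $f(t)=\sqrt t\,\psi(t)$ for large $t$. The hypotheses give $tf'(t)/f(t)\to\frac12$ and $t^2f''(t)/f(t)\to-\frac14$. After replacing $f$ by a tangent on an initial interval, we may assume that it is positive, increasing and concave. This does not affect the finiteness of any moment.

Write $\psi=\psi(t)$, $\ell=t/\psi^2$ and $A_t=\{|B_t|>f(t)\}$, so that $\PP(A_t)=2\bar\Phi(\psi)\asymp\psi^{-1}e^{-\psi^2/2}$ for large $t$. Let $\oO^{<t}$ and $\oO^{>t}$ be the error times before and after $t$. They are finite by the law of the iterated logarithm, and
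\begin{equation}\label{e:Op}
\oO_f(B)^p=p\int_0^\infty\ind_{A_t}(\oO^{>t})^{p-1}\,dt=p\int_0^\infty\ind_{A_t}(\oO^{<t})^{p-1}\,dt.
\end{equation}

\textit{Lower bound in (a).} By concavity, $f(t+\ell)\leq f(t)(1+\ell/t)=f(t)+\sqrt\ell$. Hence $A_t$ occurs and $\oO^{>t}\geq\ell$ on the event
\[
\{|B_t|>f(t)+2\sqrt\ell\}\cap\Big\{\max_{r\leq\ell}|B_{t+r}-B_t|\leq\sqrt\ell\Big\}.
\]
Its probability is a constant multiple of $\bar\Phi(\psi+2/\psi)\asymp\PP(A_t)$.

\textit{Upper bound in (a).} Let $t$ be large, $\ell\leq s\leq t$ and $\theta=(t-s)/t$. The variables $B_s/\sqrt s$ and $B_t/\sqrt t$ have correlation $\varrho=\sqrt{1-\theta}$. On $A_s\cap A_t$ their sum or their difference exceeds $2\psi(s)$ in modulus, so
\[
\PP(A_s\cap A_t)\leq4\bar\Phi\big(\psi(s)\sqrt{2/(1+\varrho)}\big).
\]
We have $2/(1+\varrho)\geq1+\theta/4$. By the convexity of $-\ln(1-\theta)$ on $[0,1-\psi^{-2}]$, we also have $\psi(s)^2\geq\psi^2-C\ln(t/s)\geq\psi^2-C'\theta\ln\psi$. The squared argument of $\bar\Phi$ is therefore at least $\psi^2(1+\theta/8)$ for large $t$. As $\bar\Phi(a)e^{a^2/2}$ is decreasing,
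\[
\PP(A_s\,|\,A_t)\leq2e^{-(t-s)/(16\ell)}.
\]
By rearrangement, $Q=\int_\ell^t\ind_{A_s}\,ds$ satisfies $Q^p\leq p\int_\ell^t(t-s)^{p-1}\ind_{A_s}\,ds$. Thus $\EE[Q^p\,|\,A_t]=O(\ell^p)$. Since $\oO^{<t}\leq\ell+Q$, Jensen's inequality gives $\EE[(\oO^{<t})^{p-1}\,|\,A_t]=O(\ell^{p-1})$.

By \eqref{e:Op} and these two bounds, $\EE[\oO_f(B)^p]$ is finite if and only if $\int^\infty\PP(A_t)\ell^{p-1}dt$ is finite. This is test (a).

\textit{Test (b).} Let $E_j$ be the event of an error in $[2^j,2^{j+1}]$. Pickands' theorem \cite{Pic} for the Ornstein-Uhlenbeck process gives
\[
\PP\Big(\max_{1\leq t\leq2}|B_t|/\sqrt t>a\Big)\asymp ae^{-a^2/2},\qquad a\to\infty.
\]
The function $\psi^2$ varies by $O(1)$ on a dyadic interval, and so $\PP(E_j)\asymp\psi(2^j)e^{-\psi(2^j)^2/2}$. Since $1+\m_f(B)^p\asymp1+\sum_{j\geq0}2^{jp}\ind_{E_j}$, test (b) follows.

\textit{Transfer to $\aA$.} The boundaries $f_\pm(t)=\sqrt t\,\psi(t)\pm15t^{1/3}$ correspond to $H_\pm(u)=(\sqrt{H(u)}\pm15e^{-u/6})^2$. These functions satisfy the same hypotheses as $H$, and $H_\pm-H\to0$. Hence they lead to the same tests. We modify $f_\pm$ on an initial interval as above. Sufficiency now follows from Theorem~\ref{thm:discrete} with $f_-$, and necessity from Lemma~\ref{lem:KMT} with $F=f_+$ and $\delta=\frac13$.
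\end{proof}

\begin{exm}[\textbf{A window between the two statistics}]
Let $H(u)=2pu+b\ln u$. The two integrands are of order $t^{-1}(\ln t)^{(1-2p-b)/2}$ and $t^{-1}(\ln t)^{(1-b)/2}$, which gives item (2) of the introduction. For $3-2p<b\leq3$, the $p$-th moment of the deviation frequency is bounded over $\aA$, whereas $\EE[\m_\epsilon(X^*)^p]=\infty$.
\end{exm}

\subsection{\textbf{The optimal tradeoff for Weibull type tails}}

\begin{thm}[\textbf{Exact Weibull exponents}]\label{thm:weibull}
Let $0<\alpha<\frac12$, $\e_n=n^{-\alpha}$ and $\gamma=1-2\alpha$. Then
\[
\lim_{k\to\infty}k^{-\gamma}\ln\sup_{X\in\aA}\PP(\oO_\epsilon\geq k)=-J(\alpha),\qquad\lim_{k\to\infty}k^{-\gamma}\ln\sup_{X\in\aA}\PP(\m_\epsilon\geq k)=-\frac12,
\]
where
\[
J(\alpha)=\frac{\big((1-\alpha)^{1/\alpha}-\alpha^{1/\alpha}\big)^{2\alpha}}{2(1-2\alpha)}>\frac12.
\]
Both limits are attained by $X^*$.
\end{thm}

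\begin{proof}
Let $f(t)=t^{1-\alpha}$. The Gaussian process $(B_t/f(t))_{t>T}$ is a.s.\ bounded, and the supremum of its variance is $T^{-\gamma}$. The Borell-TIS inequality \cite[Theorem 2.1.1]{AT} and the one-point lower bound give
\begin{equation}\label{e:borell}
\lim_{\eta\downarrow0}\eta^2\ln\PP(\m_f(\eta B)>T)=-T^\gamma/2.
\end{equation}
Fix $T$ so large that $T^\gamma/2>J(\alpha)$ and $T>s_*+1$, with $s_*$ from Lemma~\ref{lem:opt}. By Schilder's theorem \cite[Theorem 5.2.3]{DZ}, $\eta B$ satisfies a large deviation principle in $C([0,T])$ with speed $\eta^{-2}$ and rate $\frac12\int\dot w^2$.

The paths with $|w|\geq f$ on a set of measure at least $1$ form a closed set. By Lemma~\ref{lem:opt}, the rate on this set is at least $J(\alpha)$. The paths with $|w|>f$ on a set of measure greater than $1$ form an open set. It contains $cw_*$ for every $c>1$, where $w_*$ is the minimizer in Lemma~\ref{lem:opt}. Together with \eqref{e:borell}, this shows $\eta^2\ln\PP(\oO_f(\eta B)>1)\to-J(\alpha)$. By scaling with $\eta=c^{-1}k^{-\gamma/2}$, we obtain for every $c>0$
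\begin{equation}\label{e:BMtails}
k^{-\gamma}\ln\PP(\oO_{cf}(B)>k)\to-c^2J(\alpha),\qquad k^{-\gamma}\ln\PP(\m_{cf}(B)>k)\to-c^2/2.
\end{equation}

For $c<1$, Theorem~\ref{thm:discrete} applies to $cf$ with some $n_0$. For all $X\in\aA$ and $k\geq n_0$ it gives
\[
\PP(\oO_\epsilon(X)\geq k)\leq\EE[(\oO_{\epsilon,n_0}(X)-k+n_0)^+]\leq\int_{k-n_0}^\infty\PP(\oO_{cf}(B)>y)\,dy.
\]
For $c>1$, Lemma~\ref{lem:KMT} with $F=cf$ and $\gamma<\delta<1-\alpha$ gives
\[
\PP(\oO_\epsilon(X^*)\geq k)\geq\PP(\oO_{cf}(B)>ck)-\PP(N+n_1>(c-1)k),
\]
and the last term is negligible because $\delta>\gamma$. Both displays remain true with $\m$ in place of $\oO$. We insert \eqref{e:BMtails} and let $c\to1$.
\end{proof}

\begin{exm}[\textbf{The tolerance $n^{-1/3}$}]
Here $J(\frac13)=7^{2/3}/6$ and $s_*=\frac17$. The minimizing path makes its $k$ errors during $[k/7,8k/7]$ and none before. Placing them in $[0,k]$ would cost the larger exponent $\frac23$.
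\end{exm}

\appendix
\section{\textbf{Optimal paths for a prescribed deviation frequency}}\label{s:opt}

\begin{lem}\label{lem:opt}
Let $0<\alpha<\frac12$ and $f(t)=t^{1-\alpha}$. Define $s_*>0$ by $s_*/(s_*+1)=(\alpha/(1-\alpha))^{1/\alpha}$, and let $T>s_*+1$. Consider the absolutely continuous $w:[0,T]\to\RR$ with $w(0)=0$ for which $E=\{t:|w(t)|\geq f(t)\}$ has measure at least $1$. Among these,
\[
\min\frac12\int_0^T\dot w^2=J(\alpha)>\frac12.
\]
The minimum is attained by the path $w_*$ which is linear on $[0,s_*]$, equals $f$ on $[s_*,s_*+1]$, and is constant afterwards.
\end{lem}

\begin{proof}
Let $w$ have finite energy, and write $\max E=s+1$ with $s\geq0$. Put $v=(|w|-f)^+$ and $\tilde w=\min(|w|,f)$. Almost everywhere $\dot w^2-\dot{\tilde w}^2=2\dot f\dot v+\dot v^2$. Since $v(t)=O(\sqrt t)$, integration by parts gives
\[
\int_0^{s+1}\dot f\dot v=\dot f(s+1)v(s+1)-\int_0^{s+1}\ddot f\,v\geq0.
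\]
It therefore suffices to bound the energy of $\tilde w$ on $[0,s+1]$ from below.

For an interval $I$ define
\[
\Gamma(I)=\min_{c\in\RR}\int_I(\dot f-c)^2=\frac1{2|I|}\int_I\int_I\big(\dot f(r)-\dot f(r')\big)^2\,dr\,dr'.
\]
The first expression shows that $\sum_i\Gamma(I_i)\leq\Gamma(I)$ for disjoint subintervals $I_i$ of $I$. The second shows that $\Gamma(I)$ increases when $I$ is shifted to the left, because $\dot f$ is convex and decreasing.

On the closed set $E\ni0$ we have $\tilde w=f$, and so $\dot{\tilde w}=\dot f$ almost everywhere on $E$. On each component $I$ of $[0,s+1]\setminus E$, the Cauchy-Schwarz inequality gives
\[
\int_I\dot{\tilde w}^2\geq\frac1{|I|}\Big(\int_I\dot f\Big)^2=\int_I\dot f^2-\Gamma(I).
\]
The components have total length at most $s$. Any finite number of them can be shifted to the left to become disjoint subintervals of $[0,s]$, and so $\sum_I\Gamma(I)\leq\Gamma([0,s])$. With $\gamma=1-2\alpha$ we obtain
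\[
\int_0^T\dot w^2\geq\int_0^{s+1}\dot f^2-\Gamma([0,s])=s^\gamma+\int_s^{s+1}\dot f^2=\frac{(1-\alpha)^2(s+1)^\gamma-\alpha^2s^\gamma}\gamma.
\]
The derivative of the right-hand side is $(1-\alpha)^2(s+1)^{-2\alpha}-\alpha^2s^{-2\alpha}$. It changes sign once, from negative to positive, at $s=s_*$. With $L=(1-\alpha)^{1/\alpha}-\alpha^{1/\alpha}$ we have $s_*=\alpha^{1/\alpha}/L$ and $s_*+1=(1-\alpha)^{1/\alpha}/L$. The minimal value is thus $L^{2\alpha}/\gamma=2J(\alpha)$, and it equals $\int\dot w_*^2$. Finally, the Cauchy-Schwarz inequality gives $\int\dot w_*^2\geq f(s_*+1)^2/(s_*+1)=(s_*+1)^\gamma>1$.
\end{proof}

\end{document}
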